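# levkqr: A Nearly Quadratic Algorithm for Exact Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quantile regression is a standard estimator of nonlinear conditional quantiles. For a general kernel, the known guarantees for computing it exactly either cost as much as inverting the kernel matrix or depend polynomially on the conditioning, and low-rank approximations change the estimator. We introduce `levkqr`, an algorithm that returns the exact estimator from logarithmically many kernel matrix-vector products and $\tilde O(d_\lambda+1)$ kernel columns, where $d_\lambda$ is the effective dimension of kernel ridge regression. The guarantee holds for every kernel and every design, and assumes only that the responses have bounded densities. The running time is $\tilde O(n^2+nd_\lambda^{1.372}+d_\lambda^{2.5})$, which is nearly linear in the size of the kernel matrix when $d_\lambda\le n^{0.72}$. The algorithm gives each observation its own smoothing parameter and updates these parameters with leverage scores. On arbitrary data, it converges linearly at a universal rate. We also show that the total number of products and columns is optimal up to logarithmic factors.

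## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates affect the whole distribution of a response. Kernel quantile regression (KQR; Takeuchi et al., 2006; Li et al., 2007) fits each conditional quantile in a reproducing kernel Hilbert space, and so removes the assumption of linearity.

The main obstacle to its use is computation. For linear models, Portnoy and Koenker (1997) showed that preprocessing makes quantile regression competitive with least squares. KQR, however, is a dense quadratic program in $n$ variables, for which the fastest general interior point methods need about $n^{2.38}$ operations (Lee et al., 2019). Better bounds are known when the kernel matrix has low rank to high precision (Gu et al., 2025), but this excludes kernels whose eigenvalues decay slowly. The `fastkqr` algorithm of Tang et al. (2024) smooths the check loss, identifies the interpolated observations, and recovers the exact solution from them. Each of its iterations costs $O(n^2)$. It first needs an $O(n^3)$ eigendecomposition, and its iteration bound grows polynomially as the smoothing parameter decreases. Tang et al. suggested Nyström approximation as a route to larger samples and left this open.

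For kernel ridge regression, that route is well understood. A randomized preconditioner whose rank is about the effective dimension gives high accuracy after logarithmically many products with the kernel matrix (Avron et al., 2017; Musco and Musco, 2017; Dereziński et al., 2025). Marteau-Ferey et al. (2019) treated generalized self-concordant losses. For non-smooth losses, low-rank estimators can retain statistical accuracy (Della Vecchia et al., 2020; Wang and Feng, 2024), but they are different estimators. Nyström preconditioners have also been used inside ADMM (Zhao et al., 2022) and inside an augmented Lagrangian method for KQR (Deng et al., 2025). These last two works are the closest to ours, and their preconditioning guarantees concern the inner linear systems. To our knowledge, no earlier method for KQR has an outer convergence rate free of the conditioning while using a rank governed by the effective dimension.

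Our first contribution is such a method. Each round of `levkqr` uses one product with the kernel matrix and two low-dimensional smoothed quantile regressions. On every data set, a bound on the squared error shrinks by the factor $3/4$ per round. The average rank is controlled by a quantity that we call the *residual dimension*. It is the effective dimension of a ridge regression in which each observation is weighted by the reciprocal of its absolute residual at the optimum. The algorithm attains this rank without knowing those residuals.

Our second contribution is a bound on the residual dimension. If the responses have densities at most $\phi$, then both the residual dimension and the number of interpolated observations exceed

$$d_\lambda=\operatorname{tr}\{K(K+n\lambda\phi^{-1}I)^{-1}\}$$

by at most a logarithmic factor. No regression model, lower bound on the density, or condition on the design is needed.

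Together, the two results show that exact KQR reduces to logarithmically many passes over the kernel matrix and polylogarithmically many $\ell_1$ regressions with $\tilde O(d_\lambda+1)$ covariates. For example, with a bounded kernel, bounded densities and any $\lambda\ge n^{-0.72}$, the exact solution costs $\tilde O(n^2)$ operations in total.

Section 2 develops the algorithm and its guarantees for arbitrary data. Section 3 treats continuous responses and gives the main complexity theorem and a lower bound. Section 4 discusses limitations. The supplementary material contains a summary of the algorithm and all proofs.

## 2 Adaptive Finite Smoothing Algorithm

We define the residual dimension in Section 2.1 and describe one round of the algorithm in Sections 2.2 and 2.3. Section 2.4 recovers the exact solution, and Section 2.5 solves the subproblems. Throughout, we count exact arithmetic operations, including square roots.

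### 2.1 The residual dimension of kernel quantile regression

Given $\tau\in(0,1)$, $\lambda>0$, responses $y\in\mathbb R^n$ and a positive semidefinite kernel matrix $K$ with rows $K_i^\top$, KQR solves

$$\min_{b\in\mathbb R,\ \alpha\in\mathbb R^n}\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-b-K_i^\top\alpha)+\frac\lambda2\alpha^\top K\alpha, \tag{1}$$

where $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$. Put $A=K/(n\lambda)$, $u=n\lambda\alpha$ and $\kappa=\operatorname{tr}A$, and assume $\kappa>0$. We write $\|v\|_M^2=v^\top Mv$. The dual problem is

$$\min_{u\in\mathcal U}\ D(u)=\tfrac12u^\top Au-y^\top u,\qquad \mathcal U=\{u\in[\tau-1,\tau]^n:\mathbf 1^\top u=0\}. \tag{2}$$

Fix a solution $u^*$ of problem (2). The vector $Au^*$ does not depend on this choice. Let $q(z)$ be the $\lceil n\tau\rceil$th smallest entry of a vector $z$, and set

$$b^*=q(y-Au^*),\qquad r^*=y-b^*\mathbf 1-Au^*.$$

Then $(b^*,u^*/(n\lambda))$ solves problem (1), and the optimality conditions are

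$$u^*\in\mathcal U,\qquad u_i^*\in\partial\rho_\tau(r_i^*),\quad i=1,\dots,n. \tag{3}$$

Following Tang et al. (2024), we call $S_0=\{i:r_i^*=0\}$ the *singular set*. It is nonempty by the choice of $b^*$. Let $\Delta=\min_{i\notin S_0}|r_i^*|$, with $\Delta=\infty$ if all residuals vanish.

For $\gamma\in(0,\infty)^n$ and $\Gamma=\operatorname{diag}(\gamma)$, define the ridge leverage scores and their sum by

$$\sigma_i(\gamma)=[A(A+\Gamma)^{-1}]_{ii},\qquad d(\gamma)=\sum_{i=1}^n\sigma_i(\gamma).$$

The *residual dimension* is

$$d_*=\sup_{t>0}\,d(|r^*|+t\mathbf 1).$$

An interpolated observation adds at most one to $d_*$, and an observation far from the fitted curve adds little.

### 2.2 A Nyström surrogate

The algorithm maintains a vector $u$, smoothing parameters $\gamma$ and a number $\varepsilon$ such that

$$\|u-u^*\|_\Gamma^2\le\varepsilon. \tag{4}$$

This holds initially with $u=0$, $\gamma=\kappa\mathbf 1$ and $\varepsilon=n\kappa$.

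Each round begins with ridge leverage score sampling (Alaoui and Mahoney, 2015; Musco and Musco, 2017). Given upper bounds $\bar\ell_i\ge\sigma_i(\gamma)$ and $\delta'\in(0,1)$, include each index $i$ in a set $J$ independently with probability $p_i=\min\{1,10\bar\ell_i\log(2n/\delta')\}$. Compute

$$LL^\top=A_{JJ}+\tfrac12\operatorname{diag}(\gamma_jp_j)_{j\in J},\qquad Z=A_{\cdot J}L^{-\top},\qquad \ell_i=\frac{3(A-ZZ^\top)_{ii}}{\gamma_i}.$$

This uses only the diagonal of $A$ and the columns in $J$. The following is a weighted version of a standard result.

**Proposition 1.** *With probability at least $1-2\delta'$, we have $|J|=O\{(1+\|\bar\ell\|_1)\log(2n/\delta')\}$ and*

$$0\preceq A-ZZ^\top\preceq\Gamma,\qquad \sigma_i(\gamma)\le\ell_i\le6\sigma_i(\gamma)\quad\text{for all }i. \tag{5}$$

In the first round we take $\bar\ell_i=A_{ii}/\kappa$. Afterwards each $\gamma_i$ changes by a factor of two per round, so four times the previous $\ell_i$ is a valid upper bound. Scores are passed between scales in a similar way by Kapralov et al. (2014) and Rudi et al. (2018).

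Next, one product with $A$ gives the working response

$$\tilde y=y+(ZZ^\top+\Gamma-A)u,$$

which corrects for the part of the kernel that $Z$ omits. The surrogate objective is

$$Q(b,\beta,r)=\tfrac12\|\beta\|^2+\tfrac12\|\tilde y-b\mathbf 1-Z\beta-r\|_{\Gamma^{-1}}^2+\sum_{i=1}^n\rho_\tau(r_i). \tag{6}$$

Minimizing over $r_i$ replaces the check loss by its Moreau envelope with parameter $\gamma_i$. Thus (6) is a smoothed linear quantile regression with a ridge penalty and $|J|$ covariates.

In round $k=0,1,\dots$, set $\zeta=2^{-k}\varepsilon/800$. The *fitting step* finds $(b,\beta)$ that minimizes $\min_rQ(b,\beta,r)$ to within $\zeta$. It then sets

$$u_i'=\text{the projection of }(\tilde y-b\mathbf 1-Z\beta)_i/\gamma_i\text{ onto }[\tau-1,\tau]. \tag{7}$$

This is an inexact proximal point step (Rockafellar, 1976) for problem (2), in a metric that makes the subproblem low-dimensional.

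### 2.3 Choosing the smoothing parameters

The fitting step nearly preserves (4), so halving every $\gamma_i$ would nearly halve $\varepsilon$. It would also drive $d(\gamma)$ toward the rank of $K$. We should therefore halve $\gamma_i$ only for observations that are close to the optimal curve. The current residuals are not a safe guide, since a nearly optimal curve may pass through many observations that the optimal curve avoids.

We handle this with a second regression, which is rewarded for moving away from observations of high leverage. Let $\theta=72$ and $\mu=2^{14}$, and define

$$h_i=\mu\gamma_i,\qquad w_i=\frac{\theta\varepsilon\,\ell_i}{\|\ell\|_1},\qquad \Psi(r)=\sum_{i:\,2w_i\le h_i}w_i\Bigl(1-\frac{|r_i|}{h_i}\Bigr)_+.$$

The $i$th term of $\Psi$ lowers the slope jump of $\rho_\tau$ at zero from $1$ to $1-2w_i/h_i\ge0$, and adds convex kinks at $\pm h_i$. Hence $Q+\Psi$ is convex.

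The *probing step* finds $(\tilde b,\tilde\beta,\tilde r)$ that minimizes $Q+\Psi$ to within $\zeta$. It then sets

$$N=\{i:2w_i\le h_i,\ |\tilde r_i|\le h_i/2\},\qquad \gamma_i'=\begin{cases}\gamma_i/2,&i\in N,\\ 2\gamma_i,&i\notin N.\end{cases} \tag{8}$$

The next round starts from $u'$, $\gamma'$ and $\varepsilon'=3\varepsilon/4$. Write $u^{(k)}$ for the iterate after $k$ rounds.

**Theorem 2.** *Let $K$, $y$, $\lambda$ and $\tau$ be arbitrary, and let $\delta\in(0,1)$. Run $R$ rounds with $\delta'=\delta/(4R)$, using a subproblem solver that fails with probability at most $\delta'$. With probability at least $1-\delta$,*

$$\|u^{(k)}-u^*\|_A^2\le2n\kappa\,(3/4)^k,\qquad k=0,\dots,R,$$

*and the $R$ rounds use $R$ products with $K$, its diagonal, and $O\{R(1+d_*)\log(2nR/\delta)\}$ of its columns.*

Equivalently, the squared RKHS distance from the $k$th fitted function to the exact one is at most $2\kappa\lambda^{-1}(3/4)^k$.

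Two facts drive the proof. Outside $N$, the weights $\gamma_i$ contribute little to the error, so doubling them does not spoil the contraction. In addition, whenever $d(\gamma)$ is much larger than $d_*$, the probe moves away from most of the leverage, and $\log\det(I+\Gamma^{-1}A)$ falls. This potential is a regularized form of the volumetric barrier of Vaidya (1996). Leverage-based reweighting also underlies the interior point method of Lee and Sidford (2014).

### 2.4 Recovering the exact solution

After $R$ rounds, put $\eta=\kappa\{2n(3/4)^R\}^{1/2}$, and compute

$$\hat r=y-Au^{(R)}-q(y-Au^{(R)})\mathbf 1,\qquad \hat S=\{i:|\hat r_i|\le2\eta\}.$$

For $i\notin\hat S$, set $u_i=\tau$ if $\hat r_i>0$ and $u_i=\tau-1$ otherwise. Then solve the following linear system for $b$ and $u_{\hat S}$:

$$b+(Au)_i=y_i\quad(i\in\hat S),\qquad \mathbf 1^\top u=0. \tag{9}$$

**Proposition 3.** *Suppose that the error bound in Theorem 2 holds and $4\eta<\Delta$. Then $\hat S=S_0$, system (9) is solvable, and each of its solutions gives an exact minimizer $(b,u/(n\lambda))$ of problem (1).*

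Thus $O\{1+\log(1+n\kappa/\Delta)\}$ rounds suffice on every data set.

### 2.5 Solving the smoothed problems

We use Theorem 1.2 of van den Brand et al. (2021). For an $n'\times m'$ matrix $X$ and a vector $c$, with entries at most $W$ in absolute value, it finds with high probability a point that minimizes $\|Xx+c\|_1$ to within $\zeta$, in time $\tilde O\{(n'm'+m'^{2.5})\log(W/\zeta)\}$. Repeating the call and keeping the best output reduces the failure probability to any $\delta'$, at a cost factor $O(\log(1/\delta'))$.

Both of our subproblems reduce to this one. The reduction is a form of iterative refinement, as in Hochbaum and Shanthikumar (1990) and Adil et al. (2019).

**Proposition 4.** *Let $F(x)=\sum_{j=1}^{n'}F_j(c_j-\xi_j^\top x)$ for $x\in\mathbb R^{m'}$, where $|c_j|\le\Omega$ and $\|\xi_j\|_\infty\le\Omega$ for some $\Omega\ge2$. Suppose that each $F_j$ is nonnegative and convex, can be evaluated in constant time, has an $\Omega$-Lipschitz derivative, and satisfies*

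$$|t|/\Omega-\Omega\le F_j(t)\le\Omega(1+t^2).$$

*For $\zeta\in(0,1)$, the function $F$ can be minimized to within $\zeta$ by solving $O\{\log(n'\Omega/\zeta)\}$ $\ell_1$ regressions to within $\zeta/8$. Each has $O\{n'\log(n'\Omega/\zeta)\}$ rows, $m'$ columns, and entries polynomially bounded in $n'\Omega$.*

## 3 Complexity for Continuous Responses

We now bound $d_*$, $|S_0|$ and $1/\Delta$. The design is fixed, or conditioned on.

### 3.1 The singular set and the effective dimension

**Assumption A.** For each $i$, the conditional distribution of $y_i$ given the other responses has a density bounded by $\phi$.

For independent responses, this just says that each has a bounded density. Heteroscedasticity and misspecification are unrestricted. Note that $d_\lambda=d(\phi^{-1}\mathbf 1)$. For $\delta\in(0,1)$, write

$$\Lambda=\log\{12n(1+\phi\kappa)/\delta\}.$$

**Theorem 5.** *Under Assumption A, with probability at least $1-\delta$,*

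$$\max\{|S_0|,\,d_*\}\le20(d_\lambda+1)\Lambda,\qquad \Delta\ge\frac{\delta}{12n\phi}.$$

Li et al. (2007) use $|S_0|$ to estimate the degrees of freedom of KQR. Theorem 5 bounds it by the degrees of freedom of ridge regression, up to a logarithm.

The proof treats zero and nonzero residuals separately. The probability that a given set of observations is interpolated is bounded by a determinant. For the remaining observations, the fit does not move when a response varies on one side of it, and the singularity of $1/|r|$ contributes only a logarithm. The latter argument resembles the gap lemmas of Beier and Vöcking (2006).

### 3.2 Computation

Let $\mathcal T_K$ be the cost of one product with $K$, and count an entry of $K$ as one operation, so that $\mathcal T_K=O(n^2)$. Let $\omega=2.372$, an admissible exponent for matrix multiplication (Vassilevska Williams et al., 2024). The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\delta$, $1+\phi\kappa$, $\kappa+1/\kappa$, $1+\|y\|_\infty$ and $1/\{\tau(1-\tau)\}$. The next theorem is our main result.

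**Theorem 6.** *Let $K$ be any nonzero positive semidefinite matrix, let $\lambda>0$ and $\tau\in(0,1)$, and suppose that Assumption A holds. With probability at least $1-2\delta$, `levkqr` with $R=\lceil14\Lambda\rceil$ rounds returns an exact minimizer of problem (1). On the same event, it uses $R+1$ products with $K$, the diagonal of $K$, and $O\{(d_\lambda+1)\Lambda^3\}$ columns of $K$, and its running time is*

$$\tilde O\bigl\{\mathcal T_K+n(d_\lambda+1)^{\omega-1}+d_\lambda^{2.5}\bigr\}.$$

*One further product verifies the optimality conditions (3).*

The algorithm does not need to know $d_\lambda$. It uses $\phi$ only to set the number of rounds, so a crude upper bound is enough.

The running time is $\tilde O(n^2)$ whenever $d_\lambda\le n^{0.72}$. For fixed $\phi$, this covers the following cases.

- If $K_{ii}\le1$, then $d_\lambda\le\phi/\lambda$. Every $\lambda\ge n^{-0.72}$ is covered, for any kernel and any number of covariates.
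- If the $j$th eigenvalue of $K/n$ is $O(j^{-s})$ with $s>1$, then $d_\lambda=O\{1+(\phi/\lambda)^{1/s}\}$. Every $\lambda\ge n^{-0.72s}$ is covered, including the usual choice $\lambda\asymp n^{-s/(s+1)}$.
- If the eigenvalues decay geometrically, then $d_\lambda=O\{\log(2+\phi/\lambda)\}$. Every polynomially small $\lambda$ is covered.

For $d_\lambda\le n^{0.88}$, the bound is $\tilde O\{\mathcal T_K+n(d_\lambda+1)^{\omega-1}\}$. This is also the cost of ridge regression with a Nyström preconditioner. The kernel matrix need not be stored, and fits at different values of $\lambda$ and $\tau$ can share the same passes over it.

### 3.3 A lower bound

A column of $K$ is a product with a coordinate vector, so Theorem 6 makes $\tilde O(d_\lambda+1)$ products in all. This cannot be improved beyond logarithmic factors. The proof uses Gaussian conditioning, as in the lower bound of Braverman et al. (2020) for linear systems.

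**Proposition 7.** *Fix $\tau$, $\lambda$ and $5\le m\le n$, and let the $y_i$ be independent and uniform on $[0,1]$. There is a random kernel matrix, independent of $y$, with $m/2\le d_\lambda\le m$ and $\kappa=O_\tau(n^2)$, that has the following property. Any algorithm that reads $y$ and the diagonal of $K$, and makes fewer than $m/4-1$ products with $K$, returns an exact minimizer with probability zero.*

Multiplying $K$ and $y$ by the same small constant preserves this lower bound and makes $\operatorname{tr}\{K(K+n\lambda I)^{-1}\}$ arbitrarily small. Some information about the responses, such as $\phi$, must therefore enter Theorem 6.

## 4 Discussions

We have shown that Nyström approximation can compute the KQR estimator exactly, at essentially the rank and the number of passes needed for ridge regression.

The analysis of one round, Lemma 8 below, uses only that $\mathcal U$ is the intersection of a subspace with a product of unit intervals containing zero. The duals of the support vector machine, and of the non-crossing model of Tang et al. (2024) with a ReLU penalty, have this form. Theorem 5 does not cover either problem, because their losses have kinks at locations that are not continuously distributed. Bounding their residual dimensions remains open.

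Our results are theoretical. The constants $\theta$ and $\mu$ are large and have not been optimized. We have not analyzed rounding errors, and we report no numerical experiments. For $d_\lambda>n^{0.73}$, our bound also falls short of the $\tilde O(n^2+d_\lambda^\omega)$ time achieved for ridge regression by Dereziński et al. (2025).

## References

Adil, D., Kyng, R., Peng, R. and Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression. *SODA*.

Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.

Avron, H., Clarkson, K. L. and Woodruff, D. P. (2017). Faster kernel ridge regression using sketching and preconditioning. *SIAM J. Matrix Anal. Appl.* 38.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. arXiv:2101.05719.

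Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Della Vecchia, A., De Vito, E., Mourtada, J. and Rosasco, L. (2020). The Nyström method for convex loss functions. arXiv:2006.10016.

Deng, S., Li, X. and Zhang, Y. (2025). Scalable kernel quantile regression: a preconditioned augmented Lagrangian method. arXiv:2510.07929.

Dereziński, M., Musco, C. and Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*.

Gu, Y., Song, Z. and Zhang, L. (2025). Faster algorithms for structured linear and kernel support vector machines. *ICLR*.

Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *J. ACM* 37.

Ibarra, O. H., Moran, S. and Hui, R. (1982). A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3.

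Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.

Lee, Y. T., Song, Z. and Zhang, Q. (2019). Solving empirical risk minimization in the current matrix multiplication time. *COLT*.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *J. Amer. Statist. Assoc.* 102.

Marteau-Ferey, U., Bach, F. and Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771.

Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NeurIPS*.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. *Statist. Sci.* 12.

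Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14.

Rudi, A., Calandriello, D., Carratino, L. and Rosasco, L. (2018). On fast leverage score sampling and optimal learning. *NeurIPS*.

Takeuchi, I., Le, Q. V., Sears, T. D. and Smola, A. J. (2006). Nonparametric quantile estimation. *J. Mach. Learn. Res.* 7.

Tang, Q., Gu, Y. and Wang, B. (2024). fastkqr: a fast algorithm for kernel quantile regression. arXiv:2408.05393.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

Vassilevska Williams, V., Xu, Y., Xu, Z. and Zhou, R. (2024). New bounds for matrix multiplication: from alpha to omega. *SODA*.

Wang, C. and Feng, X. (2024). Optimal kernel quantile learning with random features. arXiv:2408.13591.

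Zhao, S., Frangella, Z. and Udell, M. (2022). NysADMM: faster composite convex optimization via low-rank approximation. *ICML*.

---

# SUPPLEMENTARY MATERIAL

## S1 Algorithm

**Algorithm 1.** `levkqr` for problem (1), with inputs $R$ and $\delta$.

1. Set $u=0$, $\gamma=\kappa\mathbf 1$, $\varepsilon=n\kappa$, $\bar\ell_i=A_{ii}/\kappa$ and $\delta'=\delta/(4R)$.
2. For $k=0,\dots,R-1$:
   - Sample $J$, and compute $Z$, $\ell$ and $\tilde y$ as in Section 2.2.
   - Minimize $Q$ to within $\zeta=2^{-k}\varepsilon/800$, and obtain $u'$ from (7).
   - Minimize $Q+\Psi$ to within $\zeta$, and obtain $\gamma'$ from (8).
   - Update $(u,\gamma,\varepsilon,\bar\ell)\leftarrow(u',\gamma',3\varepsilon/4,4\ell)$.
3. Form $\hat S$, solve system (9), and return $(b,u/(n\lambda))$.

## S2 Technical Proofs

For the analysis only, write $A=BB^\top$, where $B$ is an $n\times n$ matrix with rows $a_i^\top$. For $X\succeq0$, let $\operatorname{df}(X)=\operatorname{tr}\{X(I+X)^{-1}\}$. This function is increasing in the semidefinite order. For $c\ge1$ and $Y\succeq0$, inspection of the eigenvalues gives

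$$\operatorname{df}(cX)\le c\operatorname{df}(X),\qquad \operatorname{df}(X+Y)\le\operatorname{df}(X)+\operatorname{rank}Y,\qquad \operatorname{df}(X)\le\log\det(I+X). \tag{S1}$$

Given $\gamma$, let $X=\sum_ia_ia_i^\top/\gamma_i$ and $C=I+X$. The identity $B^\top(A+\Gamma)^{-1}=C^{-1}B^\top\Gamma^{-1}$ shows that

$$\sigma_i(\gamma)=a_i^\top C^{-1}a_i/\gamma_i,\qquad d(\gamma)=\operatorname{df}(X). \tag{S2}$$

We also set $\Phi(\gamma)=\log\det C\ge0$. For a vector $z$ and an index set $T$, we write $z(T)=\sum_{i\in T}z_i$.

### S2.1 Proof of Proposition 1

Let $\tilde X=\sum_{j\in J}a_ja_j^\top/(\gamma_jp_j)$ and $\nu=1/\{10\log(2n/\delta')\}$. Indices with $p_j=0$ have $a_j=0$ and can be ignored.

The matrix $C^{-1/2}(\tilde X-X)C^{-1/2}$ is a sum of independent centered symmetric matrices. The $j$th vanishes if $p_j=1$, and otherwise has norm at most $\sigma_j/p_j\le\nu$. The sum of their second moments is at most $\nu C^{-1/2}XC^{-1/2}\preceq\nu I$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), the norm of the sum exceeds $1/2$ with probability at most

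$$2n\exp\Bigl(-\frac{1/8}{\nu+\nu/6}\Bigr)\le\delta'.$$

Outside this event, $-C/2\preceq\tilde X-X\preceq C/2$. Hence $\tilde C=I+2\tilde X$ satisfies

$$\tilde C\succeq X,\qquad C/2\preceq\tilde C\preceq3C.$$

The Woodbury identity gives $A-ZZ^\top=B\tilde C^{-1}B^\top\succeq0$. The matrix $\Gamma^{-1/2}B\tilde C^{-1}B^\top\Gamma^{-1/2}$ has the same eigenvalues as $\tilde C^{-1/2}X\tilde C^{-1/2}\preceq I$, which proves the first part of (5). The second part follows from $\ell_i=3a_i^\top\tilde C^{-1}a_i/\gamma_i$ and (S2).

The bound on $|J|$ fails with probability at most $\delta'$, by the scalar Bernstein inequality. ∎

### S2.2 Proof of Theorem 2

We first analyze one round.

**Lemma 8.** *In round $k$, suppose that (4) and (5) hold, that $\gamma_i\ge2^{-k}\kappa$ for all $i$, and that both subproblems are solved to within $\zeta$. Then*

$$\|u'-u^*\|_A^2\le\tfrac32\varepsilon,\qquad \|u'-u^*\|_{\Gamma'}^2\le\tfrac34\varepsilon,\qquad \Phi(\gamma')\le\Phi(\gamma)-\tfrac14d(\gamma)+18\mu d_*.$$

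*Proof.* Put $\hat A=ZZ^\top+\Gamma$ and $M=\hat A-A$. By (5), $0\preceq M\preceq\Gamma\preceq\hat A$, and so $A\preceq\hat A$. With $c_0=\frac12\|u\|_M^2$, define

$$\hat D(v)=D(v)+\tfrac12\|v-u\|_M^2=\tfrac12v^\top\hat Av-\tilde y^\top v+c_0.$$

Let $u^+$ be the unique minimizer of $\hat D$ over $\mathcal U$, and let $e=u^+-u^*$. Note that $|e_i|\le1$.

*Step 1: the fitting step.* Adding the variational inequalities for $u^+$ and $u^*$ gives

$$\|e\|_A^2+\|e\|_M^2\le(u-u^*)^\top Me\le\|u-u^*\|_\Gamma\,\|e\|_{\hat A}.$$

The left side equals $\|e\|_{\hat A}^2$, so

$$\|e\|_{\hat A}^2\le\varepsilon. \tag{S3}$$

Let $H_i(t)=\min_r\{\rho_\tau(r)+(t-r)^2/(2\gamma_i)\}$. Its derivative is the projection of $t/\gamma_i$ onto $[\tau-1,\tau]$. The fitting step minimizes

$$F(b,\beta)=\tfrac12\|\beta\|^2+\sum_iH_i(t_i),\qquad t=\tilde y-b\mathbf 1-Z\beta.$$

At an exact minimizer $(b^\circ,\beta^\circ)$, the vector $v_i=H_i'(t_i^\circ)$ satisfies $\mathbf 1^\top v=0$, $\beta^\circ=Z^\top v$ and $v_i\in\partial\rho_\tau(t_i^\circ-\gamma_iv_i)$. Since $t^\circ-\Gamma v=\tilde y-b^\circ\mathbf 1-\hat Av$, these are the optimality conditions for $\hat D$ on $\mathcal U$. Thus $v=u^+$.

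Each $H_i$ is convex with a $1/\gamma_i$-Lipschitz derivative, so

$$H_i(t_i)-H_i(t_i^\circ)-u_i^+(t_i-t_i^\circ)\ge\tfrac12\gamma_i(u_i'-u_i^+)^2.$$

Summing and using stationarity gives $\zeta\ge F(b,\beta)-F(b^\circ,\beta^\circ)\ge\frac12\|u'-u^+\|_\Gamma^2$. Moreover, $\hat A\preceq A+\Gamma\preceq2^{k+1}\Gamma$. Therefore

$$\|u'-u^+\|_{\hat A}^2\le2^{k+2}\zeta=\varepsilon/200. \tag{S4}$$

The first claim follows from (S3) and (S4), since $(1+200^{-1/2})^2\le3/2$.

*Step 2: an inequality for the probing step.* For $v\in\mathcal U$, define

$$\operatorname{gap}(v)=\sum_i\{\rho_\tau(\tilde r_i)-v_i\tilde r_i\}\ge0.$$

Let $z=\tilde y-\tilde b\mathbf 1-Z\tilde\beta-\tilde r$. We have

$$\tfrac12\|\tilde\beta\|^2+\tfrac12\|Z^\top v\|^2\ge v^\top Z\tilde\beta,\qquad \tfrac12\|z\|_{\Gamma^{-1}}^2+\tfrac12\|v\|_\Gamma^2\ge v^\top z.$$

Adding these and using $\mathbf 1^\top v=0$ gives

$$\operatorname{gap}(v)\le Q(\tilde b,\tilde\beta,\tilde r)+\hat D(v)-c_0. \tag{S5}$$

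Next we show that the optimal residual vector has a small surrogate objective. Let $x=\hat A^{-1}(Au^*+Mu)$ and $\beta^*=Z^\top x$. Since $\tilde y-b^*\mathbf 1-r^*=Au^*+Mu=\hat Ax$, we have $\tilde y-b^*\mathbf 1-Z\beta^*-r^*=\Gamma x$. The two quadratic terms of $Q(b^*,\beta^*,r^*)$ therefore add up to

$$\tfrac12x^\top\hat Ax=\bigl(x^\top Au^*-\tfrac12x^\top Ax\bigr)+\bigl(x^\top Mu-\tfrac12x^\top Mx\bigr)\le\tfrac12\|u^*\|_A^2+c_0.$$

By (3), $\sum_i\rho_\tau(r_i^*)=u^{*\top}r^*=y^\top u^*-\|u^*\|_A^2$. Hence $Q(b^*,\beta^*,r^*)\le c_0-D(u^*)$. As $\zeta\le\varepsilon/2$, the output of the probe satisfies

$$Q(\tilde b,\tilde\beta,\tilde r)+\Psi(\tilde r)\le c_0-D(u^*)+\Psi(r^*)+\varepsilon/2.$$

Also $\hat D(u^+)\le\hat D(u^*)\le D(u^*)+\varepsilon/2$, by (4). Substituting into (S5) yields

$$\operatorname{gap}(v)+\Psi(\tilde r)\le\Psi(r^*)+\varepsilon\qquad\text{for }v\in\{u^+,u^*\}. \tag{S6}$$

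*Step 3: contraction.* If $\tilde r_i>0$, the $i$th term of $\operatorname{gap}(v)$ is $(\tau-v_i)\tilde r_i$, and $|e_i|\le(\tau-u_i^+)+(\tau-u_i^*)$. The case $\tilde r_i<0$ is symmetric. Since $0\le\Psi\le\theta\varepsilon$, inequality (S6) gives

$$\sum_i|\tilde r_i||e_i|\le\operatorname{gap}(u^+)+\operatorname{gap}(u^*)\le2(\theta+1)\varepsilon.$$

For $i\notin N$, either $\gamma_i<2w_i/\mu$ or $\gamma_i<2|\tilde r_i|/\mu$. Using $|e_i|\le1$, we obtain

$$\sum_{i\notin N}\gamma_ie_i^2\le\frac2\mu\Bigl(\sum_iw_i+\sum_i|\tilde r_i||e_i|\Bigr)\le\frac{6\theta+4}{\mu}\,\varepsilon\le\frac\varepsilon{32}.$$

Together with (S3), this implies

$$\|e\|_{\Gamma'}^2\le\tfrac12\|e\|_\Gamma^2+2\sum_{i\notin N}\gamma_ie_i^2\le\tfrac9{16}\varepsilon.$$

Because $\Gamma'\preceq2\hat A$, inequality (S4) gives $\|u'-u^+\|_{\Gamma'}^2\le\varepsilon/100$. The second claim follows from $(3/4+1/10)^2\le3/4$.

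*Step 4: the potential.* Let $N^*=\{i:|r_i^*|<h_i\}$. Then $\Psi(\tilde r)\ge w(N)/2$ and $\Psi(r^*)\le w(N^*)$. Thus (S6) gives $w(N)\le2w(N^*)+2\varepsilon$. By the definition of $w$ and by (5),

$$\sigma(N)\le\ell(N)\le2\ell(N^*)+\frac{2\|\ell\|_1}{\theta}\le12\,\sigma(N^*)+\frac{d(\gamma)}6. \tag{S7}$$

Put $X_*=\sum_{i\in N^*}a_ia_i^\top/\gamma_i$. Since $C\succeq I+X_*$, we have $\sigma(N^*)=\operatorname{tr}(C^{-1}X_*)\le\operatorname{df}(X_*)$. For small $t>0$, every $i\in N^*$ satisfies $|r_i^*|+t\le\mu\gamma_i$, so

$$X_*\preceq\mu\sum_i\frac{a_ia_i^\top}{|r_i^*|+t}.$$

By (S1) and (S2), $\sigma(N^*)\le\mu d_*$.

Finally, concavity of the log determinant gives

$$\Phi(\gamma')-\Phi(\gamma)\le\sum_i\sigma_i(\gamma)\Bigl(\frac{\gamma_i}{\gamma_i'}-1\Bigr)=\tfrac32\sigma(N)-\tfrac12d(\gamma).$$

Inserting (S7) proves the third claim. ∎

We now prove the theorem. Initially, (4) holds and $\|u^*\|_A^2\le n\kappa$. By (S2), $\sigma_i\le A_{ii}/\kappa$, so the initial score bounds are valid. In later rounds, $\gamma/2\le\gamma'\le2\gamma$ and (S2) imply $\sigma_i(\gamma')\le4\sigma_i(\gamma)\le4\ell_i$. Also $\gamma_i\ge2^{-k}\kappa$ in round $k$.

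Given that all earlier rounds succeed, a round fails with probability at most $4\delta'$. With probability at least $1-\delta$, Lemma 8 therefore applies in every round. Its second claim propagates (4) with $\varepsilon=n\kappa(3/4)^k$, and its first claim gives the error bound.

Let $\gamma^{(k)}$ be the smoothing parameters in round $k$. Since $\Phi\ge0$ and $\Phi(\kappa\mathbf 1)\le1$, summing the third claim gives

$$\sum_{k=0}^{R-1}d(\gamma^{(k)})\le4+72\mu Rd_*.$$

We have $\|\bar\ell\|_1=1$ in round $0$, and $\|\bar\ell\|_1\le24\,d(\gamma^{(k-1)})$ in round $k\ge1$. Proposition 1 now gives the bound on the number of columns. ∎

### S2.3 Proof of Proposition 3

By the Cauchy–Schwarz inequality,

$$|\{A(u^{(R)}-u^*)\}_i|\le A_{ii}^{1/2}\|u^{(R)}-u^*\|_A\le\eta.$$

Order statistics are 1-Lipschitz in the maximum norm, so $\|\hat r-r^*\|_\infty\le2\eta$. Since $4\eta<\Delta$, we have $\hat S=S_0$, and $\hat r_i$ has the sign of $r_i^*$ for $i\notin S_0$. By (3), $(b^*,u^*)$ solves system (9).

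Any other solution has the form $(b^*+c,u^*+v)$, where $v$ is supported on $S_0$, $\mathbf 1^\top v=0$, and $(Av)_i=-c$ on $S_0$. Then $v^\top Av=0$, so $Av=0$. As $S_0$ is nonempty, $c=0$. The fitted values and the penalty in problem (1) are therefore unchanged. ∎

### S2.4 Proof of Proposition 4

Let $t_{\max}=\Omega\{F(0)+\Omega+1\}$, which is polynomially bounded in $n'\Omega$. Then $F_j(t)>F(0)$ for $|t|\ge t_{\max}$. At any $x$ with $F(x)\le F(0)$, all arguments $t_j=c_j-\xi_j^\top x$ therefore lie in $(-t_{\max},t_{\max})$. In particular, $F$ has a minimizer $x^*$, with arguments $t_j^*$.

Set $\nu=\{\zeta/(n'\Omega)\}^{1/2}$ and start from $x=0$. Given $x$ with $F(x)\le F(0)$, let $\bar F_j$ be the piecewise linear interpolant of $F_j$ at the following nodes: $\pm t_{\max}$, $t_j$, and those points $t_j\pm2^l\nu$, $l\ge0$, that lie in $(-t_{\max},t_{\max})$. Extend the two end segments linearly. Then $\bar F_j$ is convex and nonnegative. It dominates $F_j$ on $[-t_{\max},t_{\max}]$ and exceeds $F(0)$ outside this interval.

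We claim that, at $\bar t_j=(t_j+t_j^*)/2$,

$$\bar F_j(\bar t_j)\le\tfrac12\{F_j(t_j)+F_j(t_j^*)\}+\Omega\nu^2/8. \tag{S8}$$

If $|\bar t_j-t_j|<\nu$, this follows from convexity and the interpolation error on a segment of length at most $\nu$. Otherwise, some node lies between $\bar t_j$ and $t_j^*$. By convexity, $\bar F_j(\bar t_j)$ is below the chord of $F_j$ from $t_j$ to that node. This chord is in turn below the chord from $t_j$ to $t_j^*$, which proves (S8).

Write $\bar F_j(t)$ as a constant, plus $s_jt$, plus a nonnegative combination of absolute values centered at the nodes. All coefficients are polynomially bounded in $n'\Omega$. In the sum over $j$, replace the linear part $\sum_js_jt_j$ by

$$\Bigl|\Omega'+\sum_js_jt_j\Bigr|-\Omega',\qquad \Omega'=t_{\max}\sum_j|s_j|.$$

This can only increase the sum, and it changes nothing when all arguments lie in $[-t_{\max},t_{\max}]$. Up to a constant, the resulting function $\bar F$ is an $\ell_1$ regression objective of the stated size.

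Let $x'$ minimize $\bar F$ to within $\zeta/8$, and move to $x'$ if $\bar F(x')\le F(x)$. In that case all arguments at $x'$ lie in $(-t_{\max},t_{\max})$, so $F(x')\le\bar F(x')$. Whether or not we move, the new value of $F$ is at most

$$\bar F(x')\le\bar F\Bigl(\frac{x+x^*}2\Bigr)+\frac\zeta8\le\frac{F(x)+F(x^*)}2+\frac\zeta4,$$

by (S8). After $l$ steps, the error is at most $2^{-l}F(0)+\zeta/2$. ∎

### S2.5 Proof of Theorem 5

Let $T\subseteq\{1,\dots,n\}$. By conditioning on one coordinate at a time, Assumption A implies that $y_T$ has a conditional density at most $\phi^{|T|}$ given $y_{T^c}$. We treat nonzero and zero residuals in two lemmas.

**Lemma 9.** *Let $g\ge0$ be measurable with $g(0)=0$. Suppose that $\int g(t)p(t)\,dt\le\bar g$ for every probability density $p\le\phi$. Then, for every $T$,*

$$\mathbb E\prod_{i\in T}g(r_i^*)\le(2\bar g)^{|T|}.$$

*Proof.* If $r_i^*>0$ and we increase $y_i$, the pair $(b^*,u^*)$ still satisfies (3), so $Au^*$ is unchanged. The order statistic $b^*$ is also unchanged, since only an entry strictly above it has increased. The same holds if $r_i^*<0$ and we decrease $y_i$.

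Fix $y_{T^c}$ and a sign vector $s\in\{-1,1\}^T$. Any two values of $y_T$ whose residuals on $T$ have signs $s$ can be moved in this way to a common value. They therefore have the same fitted vector, which we denote by $c^s=c^s(y_{T^c})$. It follows that

$$\prod_{i\in T}g(r_i^*)\le\sum_s\prod_{i\in T}g(y_i-c_i^s),$$

where the sum is over the attainable sign vectors. Given $y_{T^c}$, each term has expectation at most $\bar g^{|T|}$, by conditioning on one coordinate at a time. ∎

**Lemma 10.** *We have $\mathbb E\,2^{|S_0|-1}\le n(1+2\phi\kappa)\det(I+2\phi A)$.*

*Proof.* Fix $j$, and let $A^{(j)}$ be the Gram matrix of the vectors $a_i-a_j$, $i\ne j$. Since $\mathbf 1^\top u^*=0$, we have $B^\top u^*=\sum_{i\ne j}u_i^*(a_i-a_j)$. On the event $j\in S_0$, therefore,

$$r_i^*=(y_i-y_j)-(A^{(j)}u^*_{-j})_i,\qquad i\ne j. \tag{S9}$$

This removes the intercept.

Fix a set $T$ not containing $j$, let $O$ be the complement of $T\cup\{j\}$, and condition on $y_{T^c}$. For $v_T\in\mathbb R^T$, define

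$$V(v_T)=\min_{v_O\in[\tau-1,\tau]^O}\Bigl\{\tfrac12v^\top A^{(j)}v-\sum_{i\in O}(y_i-y_j)v_i\Bigr\}.$$

The function $V$ is convex and depends on the responses only through $y_{T^c}$. The function $V(v_T)-\frac12v_T^\top A_{TT}^{(j)}v_T$ is a minimum of affine functions, so it is concave. Hence $V$ has a Lipschitz gradient, and $0\preceq\nabla^2V\preceq A_{TT}^{(j)}$ almost everywhere. By the area formula, the set $\nabla V([\tau-1,\tau]^T)$ has volume at most $\det A_{TT}^{(j)}$.

Suppose that $T\cup\{j\}\subseteq S_0$. By (3) and (S9), $u^*_{-j}$ minimizes

$$\tfrac12v^\top A^{(j)}v-\sum_{i\ne j}(y_i-y_j)v_i$$

over $\mathbb R^T\times[\tau-1,\tau]^O$. Thus $y_T-y_j\mathbf 1=\nabla V(u_T^*)$, which lies in the set above. Consequently,

$$\mathbb P(T\cup\{j\}\subseteq S_0)\le\det(\phi A_{TT}^{(j)}).$$

Sum over $T$ and $j$. Since $S_0$ is nonempty, the expansion in principal minors gives

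$$\mathbb E\,2^{|S_0|-1}\le\sum_j\det(I+\phi A^{(j)}).$$

Finally, $\sum_i(a_i-a_j)(a_i-a_j)^\top\preceq2B^\top B+2na_ja_j^\top$. The formula for a rank-one update then gives

$$\det(I+\phi A^{(j)})\le(1+2n\phi A_{jj})\det(I+2\phi A).$$

Summing over $j$ completes the proof. ∎

We now prove the theorem. For $c\ge1$, treating the eigenvalues of $\phi A$ below and above one separately gives

$$\log\det(I+c\phi A)\le2d_\lambda\{c+\log(1+\phi\kappa)\}. \tag{S10}$$

We also use $\Lambda\ge\log12$. Let $\Delta_0=\delta/(12n\phi)$.

First, apply Lemma 9 to singletons, with $g(t)=\mathbf 1\{0<|t|<\Delta_0\}$ and $\bar g=2\phi\Delta_0$. This gives

$$\mathbb P(\Delta<\Delta_0)\le4n\phi\Delta_0=\delta/3.$$

Second, Lemma 10, Markov's inequality and (S10) show that, with probability at least $1-\delta/3$,

$$|S_0|\le1+\frac{\Lambda+2d_\lambda(2+\Lambda)}{\log2}\le6(d_\lambda+1)\Lambda.$$

Third, let $g(t)=\mathbf 1\{|t|\ge\Delta_0\}/|t|$. Splitting the integral at $|t|=1/\phi$ shows that we may take $\bar g=\phi\{1+2\log(12n/\delta)\}$. With $W=\operatorname{diag}\{g(r_i^*)\}$, Lemma 9 gives

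$$\mathbb E\det(I+B^\top WB)=\sum_T\det(A_{TT})\,\mathbb E\prod_{i\in T}g(r_i^*)\le\det(I+2\bar gA).$$

By Markov's inequality and (S10), with probability at least $1-\delta/3$,

$$\log\det(I+B^\top WB)\le\Lambda+2d_\lambda(2+4\Lambda)\le10(d_\lambda+1)\Lambda.$$

When $\Delta\ge\Delta_0$, we have for every $t>0$ that

$$\sum_i\frac{a_ia_i^\top}{|r_i^*|+t}\preceq B^\top WB+\frac1t\sum_{i\in S_0}a_ia_i^\top.$$

Hence (S1) and (S2) give $d_*\le\log\det(I+B^\top WB)+|S_0|$. A union bound completes the proof. ∎

### S2.6 Proof of Theorem 6

The events of Theorems 2 and 5 both hold with probability at least $1-2\delta$. We work on their intersection.

*Exactness.* Since $14\log(4/3)>4$, we have $(3/4)^R\le e^{-4\Lambda}$. Therefore

$$16\eta^2\le32n\kappa^2e^{-4\Lambda}<\Bigl(\frac{\delta}{12n\phi}\Bigr)^2\le\Delta^2,$$

and Proposition 3 shows that the output is exact.

*Products and columns.* The rounds use $R$ products and

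$$O\{R(1+d_*)\log(2nR/\delta)\}=O\{(d_\lambda+1)\Lambda^3\}$$

columns. The final step uses one product and the $|S_0|$ columns indexed by $S_0$.

*Running time.* In a round with $m=|J|\le n$, forming $Z$ and $\ell$ costs $O\{n(m+1)^{\omega-1}\}$. After minimizing over $r$, each subproblem has the form in Proposition 4, with $n'=n+m$ and $m'=m+1$. Its terms are $m$ squares and $n$ Moreau envelopes of convex piecewise linear functions with at most three kinks.

The $i$th envelope is nonnegative, has slope at most one in absolute value, and has a $1/\gamma_i$-Lipschitz derivative. Its value at zero is at most $\theta\varepsilon$, and it is bounded below by $\min\{\tau,1-\tau\}|t|-\gamma_i/2$. Moreover,

$$2^{-R}\kappa\le\gamma_i\le2^R\kappa,\qquad |Z_{ij}|\le\kappa^{1/2},\qquad \|\tilde y\|_\infty\le\|y\|_\infty+2^R\kappa n^{1/2}.$$

Thus $\log\Omega$ and $\log(1+1/\zeta)$ are $\tilde O(1)$. By Section 2.5, each subproblem costs $\tilde O\{n(m+1)+m^{2.5}\}$. System (9) costs $O(|S_0|^\omega)$ once it is formed (Ibarra et al., 1982). Summing over the rounds gives the stated time.

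*Verification.* By the proof of Proposition 3, system (9) can have several solutions only if some nonzero $v$ supported on $S_0$ satisfies $Av=0$ and $\mathbf 1^\top v=0$. For any such $v$,

$$v^\top y=v^\top(r^*+b^*\mathbf 1+Au^*)=0.$$

For each of the finitely many index sets that support such a vector, fix one. Under Assumption A, $y$ is almost surely orthogonal to none of them. So the output is almost surely $(b^*,u^*)$ itself, and one product suffices to check (3). ∎

### S2.7 Proof of Proposition 7

Let $c=3n/\min\{\tau,1-\tau\}^2$. Let $W$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble, conditioned on $cI\preceq W\preceq2cI$. Take $A$ to have $W$ as its leading block and zeros elsewhere. Since $\phi=1$, we have $m/2\le d_\lambda\le m$, and $\kappa\le2cn$.

Comparing the optimum of problem (1) with the zero function gives $\|u^*\|_A^2\le2n$. Hence $|u_i^*|<\min\{\tau,1-\tau\}$ for $i\le m$. By complementary slackness, every minimizer interpolates the first $m$ observations. Writing $\bar y$ and $\bar u$ for the first $m$ coordinates, an exact output must satisfy

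$$W\bar u+b\mathbf 1=\bar y.$$

We show that this equation holds with probability zero. Conditioning on an event of positive probability preserves null events, so we may take $W$ to be unconditioned. We may also fix the internal randomness of the algorithm.

Count $\bar u$ as a final query. We may assume that the queries $v_1,v_2,\ldots\in\mathbb R^m$ are orthonormal. Let $\mathcal L_k=\operatorname{span}(\mathbf 1,Wv_1,\dots,Wv_k)$. Almost surely $\bar y\notin\mathcal L_0$. It suffices to prove, for $k<m/4-1$, that $\bar y\notin\mathcal L_k$ almost surely implies $\bar y\notin\mathcal L_{k+1}$.

Condition on $y$, the diagonal of $W$ and the first $k$ answers. Then $v=v_{k+1}$ is fixed, and $W$ is a nondegenerate Gaussian on a translate of

$$\mathcal S=\{\Xi=\Xi^\top:\operatorname{diag}\Xi=0,\ \Xi v_1=\dots=\Xi v_k=0\}.$$

Suppose that $x$ is orthogonal to $v_1,\dots,v_k$ and to $\mathcal Sv$. Then $xv^\top+vx^\top$ is orthogonal to $\mathcal S$, so

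$$xv^\top+vx^\top=\Theta+\sum_{l\le k}(z_lv_l^\top+v_lz_l^\top)$$

for some diagonal matrix $\Theta$ and vectors $z_l$. The diagonal matrices that arise in this way form a linear space. Each has rank at most $2k+2$, so this space has dimension at most $2k+2$.

Projecting both sides of the last display onto the orthogonal complement of $v_1,\dots,v_k$ shows that $\Theta$ determines $xv^\top+vx^\top$, and hence $x$. The admissible vectors $x$ thus form a space of dimension at most $2k+2$. It follows that

$$\dim\mathcal Sv\ge m-3k-2>k+2.$$

If $\bar y\in\mathcal L_{k+1}\setminus\mathcal L_k$, then $Wv$ lies in $\mathcal L_k+\operatorname{span}(\bar y)$, a fixed subspace of dimension at most $k+2$. But $Wv$ is a nondegenerate Gaussian on a translate of $\mathcal Sv$, so this event has conditional probability zero. ∎
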